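# Demultiplexing rhythmic information by nearly additive, nearly balanced spike timing dependent plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brain rhythms of different frequencies may serve as parallel communication channels. Sherf and Shamir found that spike-timing-dependent plasticity (STDP) can lead a neuron to relay two rhythms that arrive through separate synapses. That neuron emits both rhythms on one axon, so at the next stage they must share synapses. Here we ask whether the multiplexed signal survives this stage. We study the slow-learning mean-field dynamics of a linear Poisson neuron. It receives any number of rhythms with uniformly distributed phases, each amplified by the learning rule with a non-zero phase lag. For the additive rule with balanced potentiation and depression, we determine the outcome of learning from a small generic perturbation of uniform mid-range weights. On separate synapses, all the rhythms are transmitted. On shared synapses, if one rhythm grows fastest and the lags are at most 70°, that rhythm is transmitted and the others vanish exponentially. Furthermore, an established rhythm first loses stability when a rival becomes exactly twice as strong, by an explicit measure of strength, whatever the lags. The emergence and stability results persist, up to a small distortion of the weights, under sufficiently weak weight dependence and imbalance. Thus the same rule acts as a multiplexer or as a demultiplexer, depending on the wiring.

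**Key words:** STDP; multiplexing; winner-take-all competition; synaptic drift; renewal equation

## I. INTRODUCTION

Neuronal populations often oscillate in several frequency bands at once [1], and it has been proposed that the bands carry different messages along a common pathway [2]. Such a scheme needs a mechanism that combines the rhythms and one that separates them again. Resonant networks have been suggested for the second task [3].

Even a single rhythm is not relayed automatically, because inputs with scattered preferred phases cancel. Luz and Shamir [4] showed that STDP can prevent the cancellation by producing a profile of synaptic weights that drifts around the ring of phases. Sherf and Shamir [5] considered two input populations with different frequencies. Although STDP makes correlated groups of synapses compete [6], they found that both rhythms can be relayed. Their evidence was the instability of the homogeneous solution, together with simulations. Later studies treated non-uniform phases and inhibitory synapses [7, 8]. To our knowledge, neither convergence to the drifting solution nor its stability has been proved, even for one rhythm. Other work has shown that STDP can tune a neuron to a frequency by selecting among synapses with different temporal properties [9].

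In [5], each input neuron carries one rhythm, whereas the output neuron carries both. The input to the following layer is therefore of a kind that the model does not cover. Can STDP pass a multiplexed signal on?

We show that, in the mean-field model and near the additive balanced rule, it selects one rhythm instead. Sections II A to II C define the model and its drifting solution. Section II D states the results and their assumptions. Section II E proves that the drifting solution emerges from nearly uniform weights, and Section II F analyzes its stability. Section III discusses implications and limitations. The non-linear estimates are given in the Appendix.

## II. RESULTS

### A. The pre-synaptic populations

Consider $P$ rhythms with distinct angular frequencies $\nu_j>0$. We compare two architectures.

In the **separate** architecture of [5], rhythm $j$ has its own population, with modulation depth $\gamma_j\le1$ and preferred phases spread uniformly on a ring. The intensities of the populations fluctuate independently, with relative variance $\sigma^2$.

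In the **shared** architecture there is one population. Each neuron has a vector of preferred phases $\phi=(\phi_1,\dots,\phi_P)$, distributed uniformly on the torus, and fires at the rate

$$D_0+\sum_j D_j\cos(\nu_jt-\phi_j).\tag{1}$$

The intensities satisfy $D_j\ge0$ and $\sum_{j\ge1}D_j\le D_0$, and may fluctuate slowly. We set $\gamma_j^2=\langle D_j^2\rangle/\langle D_0^2\rangle$, so that $\sum_j\gamma_j^2\le1$.

Equation (1) describes a layer of the output neurons of [5] whose phases arose independently. A drift common to the whole layer leaves the phase differences unchanged, and hence also the correlations that drive STDP.

### B. STDP dynamics & order parameters

As in [5], the post-synaptic cell is a linear Poisson neuron with delay $d$. The learning rule has non-negative temporal kernels $K_\pm$ of unit area and the weight dependence of [6]. For slow learning and infinitely many inputs, in suitable time units, each weight $w\in[0,1]$ obeys

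$$\dot w=(1-w)^\mu C_+-\alpha w^\mu C_- .\tag{2}$$

In the shared architecture,

$$C_\pm=\bar w+\sum_j\operatorname{Re}\big(a_j^\pm z_je^{-i\phi_j}\big),\qquad a_j^\pm=\frac{\gamma_j^2}{2}e^{i\nu_jd}\int K_\pm(s)e^{-i\nu_js}ds.\tag{3}$$

The order parameters are $\bar w=\int w\,d\phi$ and $z_j=\int we^{i\phi_j}d\phi$, where $d\phi$ has total mass one. Rhythm $j$ appears in the output with amplitude $D_j|z_j|$.

In the separate architecture, ring $j$ has its own profile $w_j$, with order parameters $\bar w_j$ and $z_j$. Its drives are

$$C_\pm=\bar w_j+\frac1{1+\sigma^2}\sum_{l\ne j}\bar w_l+\operatorname{Re}\big(a_j^\pm z_je^{-i\phi}\big).\tag{4}$$

All our results concern Eqs. (2)–(4). Profiles are measurable functions, and distances are taken in the supremum norm.

For $\mu=0$, Eq. (2) means $\dot w=h$, where $h=C_+-\alpha C_-$, except that a weight rests at $0$ or $1$ while $h$ points outward. We call $(\mu,\alpha)=(0,1)$ the **balanced rule**. Under this rule the mean weights cancel from $h$, and rhythm $j$ enters only through

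$$b_j=a_j^+-a_j^-=|b_j|e^{i\beta_j}.$$

Until a weight reaches a bound, $\dot z_j=b_jz_j/2$ in both architectures. We assume throughout that

$$b_j\neq0,\qquad 0<|\beta_j|<\pi/2\qquad\text{for all }j.\tag{5}$$

Thus every rhythm is amplified, with a non-zero **lag** $\beta_j$. The reflection $\phi_j\to-\phi_j$ conjugates $a_j^\pm$, so in calculations we take $\beta_j>0$.

### C. The drifting solution

The drifting solution goes back to [4]; see also [8]. We need it in exact form. Let $c(y)=\sin y-y\cos y$ and

$$g(y)=2\int_0^y e^{ix}\sin x\,dx=\sin^2y+i(y-\sin y\cos y)=e^{iy}\big(y\sin y-ic(y)\big).\tag{6}$$

Differentiation gives

$$(\arg g)'=\frac{2c\sin y}{|g|^2},\qquad\Big(\frac{|g|^2}{y^4}\Big)'=-\frac{4c^2}{y^5}.\tag{7}$$

Hence $\arg g$ increases from $0$ to $\pi/2$ on $(0,\pi)$. Define the front width $\Theta_j\in(0,\pi)$, the drift speed $v_j$ and the **strength** $F_j$ by

$$\arg g(\Theta_j)=|\beta_j|,\qquad v_j=\frac{|b_j||g(\Theta_j)|}{2\pi},\qquad F_j=\frac{|b_j||g(\Theta_j)|}{\Theta_j^2}.\tag{8}$$

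Drop the index $j$. Put $A=1/(1-\cos\Theta)$, $\theta=vt+\text{const}$ and $x=\theta-\phi+\pi/2$. Consider $w=W(x)$, where

$$W(x)=\min\{1,A(1-\cos x)\}\quad(0\le x\le\pi),\qquad W(x+\pi)=1-W(x).$$

For any Lipschitz profile with this half-period symmetry, integration by parts gives

$$bz=\frac{|b|}{\pi}e^{i\theta}\int_0^\pi \partial_xw\;e^{-i(x-\beta)}dx.\tag{9}$$

For $W$, this yields $bz=Ave^{i\theta}$ and $h=Av\sin x$. So $W$ solves the balanced dynamics and transmits the rhythm with constant non-zero amplitude. Meanwhile, each weight travels between $0$ and $1$ forever.

We write $\mathcal O_j$ for the circle of rotations of this profile. In the shared architecture these profiles depend on $\phi_j$ alone, so $z_k=0$ for $k\ne j$.

### D. Multiplexing and demultiplexing

**Theorem 1 (outcome of learning).** *Assume (5). Let the initial weights be $\frac12+\varepsilon\xi$, with $\xi$ bounded and $\varepsilon>0$ sufficiently small.*

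*(i) In the separate architecture, suppose that $\xi$ has a non-zero first Fourier coefficient on every ring. Under the balanced rule, the solution converges to $\mathcal O_1\times\dots\times\mathcal O_P$.*

*(ii) In the shared architecture, suppose that $\int\xi e^{i\phi_1}d\phi\ne0$, and that*

$$\operatorname{Re}b_k<\operatorname{Re}b_1\quad\text{and}\quad F_k<2F_1\qquad\text{for all }k\ne1.$$

*Under the balanced rule, the solution converges to $\mathcal O_1$. The second inequality follows from the first whenever $|\beta_k|\le70^\circ$.*

*(iii) Fix such an $\varepsilon$ and any $\eta>0$. For all $(\mu,\alpha)$ sufficiently close to $(0,1)$, the solution eventually stays within $\eta$ of the same set. In case (ii), $z_k\to0$ exponentially for every $k\ne1$.*

Shared synapses are able to carry several rhythms, as the profile $\frac12+\frac14(\cos\phi_1+\cos\phi_2)$ shows. The selection in (ii) is therefore an effect of learning. The next result describes how firmly a rhythm is held. In it, rhythm 1 need not be the fastest growing one.

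**Theorem 2 (the factor of two).** *Assume (5) and consider the shared architecture.*

*(i) Suppose that $F_k<2F_1$ for all $k\ne1$. Then $\mathcal O_1$ is locally exponentially stable under the balanced rule. Moreover, for each $\eta>0$ there is a $\delta>0$ with the following property. If $\mu$, $|\alpha-1|$ and the initial distance from $\mathcal O_1$ are below $\delta$, then the distance stays below $\eta$, and $z_k\to0$ exponentially for all $k\ne1$.*

*(ii) Suppose that $F_k>2F_1$ for some $k$. Suppose also that either $|\beta_k|\le70^\circ$, or $F_k/F_1$ is sufficiently close to $2$, depending on $\beta_k$. Then $\mathcal O_1$ is unstable under the balanced rule.*

As an example, take the exponential kernels of [5], with $\tau_+=20$ ms, $\tau_-=50$ ms and $d=10$ ms. Equally modulated rhythms at 11 and 14 Hz have lags of about $-31^\circ$ and $-23^\circ$. The ratio of their growth rates is about $1.09$, and that of their strengths about $1.13$. On shared synapses, the balanced rule selects 11 Hz from nearly uniform weights. Nevertheless, a neuron that already relays 14 Hz keeps it.

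### E. Emergence of the drifting solution

Both this section and the next rest on the kernel

$$m_X(s)=\int_s^X\cos(x-\beta)\cos(x-s)\,dx=\tfrac12\big[(X-s)\cos(\beta-s)+\sin(X-s)\cos(X-\beta)\big].\tag{10}$$

It is positive for $0\le s<X\le\beta+\pi/2$. Its mass is

$$n(X)=\int_0^Xm_X(s)\,ds=\int_0^X\sin x\cos(x-\beta)\,dx.$$

**Proposition 3.** *For one rhythm with $0<\beta<\pi/2$, the balanced solution that starts at $\frac12+\frac14\cos\phi$ converges to $\mathcal O$.*

We prove this by constructing the solution, which is unique by the Appendix.

**The first stage.** Let $w$ be $\frac12+R\cos(\phi-\psi)$, clipped to $[0,1]$, with $\frac{d}{dt}(Re^{i\psi})=bz$. By symmetry, $z$ is a positive multiple of $e^{i\psi}$, so $R$ increases at the rate $|z|\operatorname{Re}b$. This is a solution as long as $h\propto\cos(\phi-\psi-\beta)$ points outward on the clipped arcs. That holds until $R=1/(2\sin\beta)$.

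At that moment, rotate the ring so that $\theta=\psi+\beta=0$. In the coordinate $x=\theta-\phi+\pi/2$, the profile on $[0,\pi]$ is

$$\min\big\{1,\ \tfrac12(1-\cos x)+\tfrac12\cot\beta\,\sin x\big\}.\tag{11}$$

It reaches $1$ at $x=2\beta$.

**The second stage.** We now use $\theta=\arg(bz)$ as time, and seek a solution in which unsaturated weights obey $dw/d\theta=\rho(\theta)\sin x$. Let $\rho$ be continuous on $[0,\infty)$, with

$$\rho\ge\rho_0=\frac1{2\sin^2\beta}.$$

Let $\varrho$ be the measure with density $\frac12$ on $u<0$, an atom of mass $\frac12\cot\beta$ at $0$, and density $\rho$ on $u>0$. For $0\le x\le\pi$ define

$$U(x,\theta)=\int_{[\theta-x,\theta]}\sin(x-\theta+u)\,\varrho(du),\qquad w=\min\{1,U\},$$

and extend by $w(x+\pi)=1-w(x)$. At $\theta=0$ this equals (11). The function $U$ is locally Lipschitz, with $U(0,\theta)=0$ and $U_\theta+U_x=\rho\sin x$.

We first locate the saturated synapses. Since $\varrho\ge\frac12du$,

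$$U_x\sin x-U\cos x=\int_{[\theta-x,\theta]}\sin(\theta-u)\,\varrho(du)\ge\tfrac12(1-\cos x).$$

Consequently,

$$U_x\sin x\ge\tfrac12(1-|\cos x|)\qquad\text{wherever }U\le1.\tag{12}$$

Next, write $\varrho$ as the sum of three parts: $\rho_0\,du$, a non-negative measure on $u>0$, and a signed measure on $u\le0$. The third part contributes to $U$ only when $x\ge\theta$, and its contribution is

$$\rho_0\cos\beta\,\big[\cos(x-\theta-\beta)-\cos\beta\big].\tag{13}$$

This is non-negative for $x\le2\beta$. Hence $U(2\beta,\theta)\ge\rho_0(1-\cos2\beta)=1$.

Together with (12), this shows that $\{x:U<1\}$ is an interval $[0,X(\theta))$, with $X\le2\beta$. It follows that $w$ is the response of the bounded weights to the drive $\rho\sin x$.

**Self-consistency.** Put $Y=\max\{X,\beta\}$ and define

$$(\mathcal T\rho)(\theta)=\frac1{n(Y)}\int_0^YU_x\cos(x-\beta)\,dx=\frac1{n(Y)}\int_{[\theta-Y,\theta]}m_Y(\theta-u)\,\varrho(du).\tag{14}$$

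The first part of $\varrho$ contributes exactly $\rho_0$. The second contributes a non-negative amount, by (10). By (13), the third contributes zero if $\theta\ge Y$, and otherwise a positive multiple of

$$\int_\theta^Y\cos(x-\beta)\sin(\beta+\theta-x)\,dx=\tfrac12\big[(Y-\theta)\sin\theta+\sin(2\beta-Y)\sin(Y-\theta)\big]\ge0.$$

Since $Y\in[\beta,2\beta]$, we obtain $\rho_0\le\mathcal T\rho\le M+M\int_0^\theta\rho$ for a constant $M$. By (12), the slope of $U$ below level one is bounded away from zero on $[\beta,2\beta]$. Thus $Y$ is continuous in $\theta$ and Lipschitz in $U$.

It follows that $\mathcal T$ preserves the set of continuous functions with $\rho_0\le\rho\le Me^{M\theta}$. On this set, for $\theta$ in any bounded interval,

$$|\mathcal T\rho-\mathcal T\tilde\rho|(\theta)\le M'\int_0^\theta|\rho-\tilde\rho|.$$

Picard iteration gives a fixed point $\rho=\mathcal T\rho$ on $[0,\infty)$.

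For this $\rho$, consider

$$J(\theta)=\int_0^XU_x\sin(x-\beta)\,dx=\sin\beta-\int_0^\pi w\cos(x-\beta)\,dx.$$

Equation (11) gives $J(0)=0$. As long as $X>\beta$, Eq. (14) gives

$$J'=\int_0^X(U_x-\rho\sin x)\cos(x-\beta)\,dx=0.$$

On the other hand, $J=0$ forces $X>\beta$, because $U_x>0$ on $(0,X)$. By continuity, $J=0$ and $Y=X$ for all $\theta$.

Equation (9) now yields $h=\pi^{-1}|b|\,n(X)\rho\sin x$. So the constructed profile solves the balanced dynamics when $\dot\theta=|b|n(X)/\pi$. This rate is bounded above and away from zero.

**Convergence.** For $\theta>2\beta$, Eq. (14) becomes

$$\rho(\theta)=\int_0^{X}\frac{m_X(s)}{n(X)}\,\rho(\theta-s)\,ds.\tag{15}$$

Thus $\rho$ is an average of its own past. The averaging density is uniformly bounded, and is at least some $c_0>0$ on $[0,\beta/2]$.

Fix $\theta_0>2\beta$, and let $[\rho_-,\rho_+]$ be the range of $\rho$ on $[\theta_0-2\beta,\theta_0]$. By (15) and Gronwall's inequality, $\rho$ stays in this range afterwards. One of the functions $f=\rho-\rho_-$ and $f=\rho_+-\rho$ has integral at least $\beta(\rho_+-\rho_-)/8$ over $[\theta_0-\beta/4,\theta_0]$. It also satisfies

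$$f(\theta)\ge c_0\int_{\theta-\beta/2}^\theta f\qquad(\theta\ge\theta_0).$$

Applying this on eight successive intervals of length $\beta/4$ gives $f\ge c_1(\rho_+-\rho_-)$ on $[\theta_0,\theta_0+2\beta]$, where $c_1>0$ depends only on $\beta$. The range therefore shrinks geometrically, and $\rho$ has a limit $\rho_\infty$.

The profile converges uniformly in $x$ to $\min\{1,\rho_\infty(1-\cos x)\}$. In the limit, $J=0$ says that the front width satisfies $\arg g(X)=\beta$. Hence $X=\Theta$ and the limit is $W$. ∎

### F. Stability analysis of the drifting solution

Consider a drifting solution $w^*$ on $\mathcal O_1$, and omit the index 1 from $\Theta$, $v$ and $\beta$. A weight crosses its range in time $T=\Theta/v$. Let $t_*=t_*(\phi_1,t)\le t$ be the last time at which the weight was at a bound.

A weight at a bound forgets small perturbations. To first order, the perturbations $Z_j=z_j-z_j^*$ therefore satisfy

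$$Z_j(t)=\int d\phi\,e^{i\phi_j}\int_{t_*}^t\sum_l\operatorname{Re}\big(b_lZ_l(s)e^{-i\phi_l}\big)\,ds.\tag{16}$$

The Appendix justifies this linearization. Since $t_*$ depends on no phase other than $\phi_1$, the equations for different $j$ decouple.

**The transmitted rhythm.** Write $b_1Z_1=ve^{i\theta}(p+iq)$, where $p$ and $q$ are real functions of $\theta$. Define

$$[f]_s=\frac2{|g(\Theta)|}\int_0^\Theta f(x)\sin(x-\beta)\,dx,$$

and define $[f]_c$ in the same way with $\cos(x-\beta)$. By (6) and (8), $[\sin]_s=0$ and $[\sin]_c=1$. Equation (16) reads

$$p=[V]_s,\qquad q=[V]_c,\qquad V(x)=\int_0^x\big(p(\theta-x+y)\sin y+q(\theta-x+y)\cos y\big)dy.$$

For solutions proportional to $e^{\lambda\theta}$, we have $V=pV_1+qV_2$, where

$$V_1=\int_0^xe^{-\lambda(x-y)}\sin y\,dy,\qquad V_2=\int_0^xe^{-\lambda(x-y)}\cos y\,dy=\sin x-\lambda V_1.$$

The characteristic determinant is thus

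$$\det\begin{pmatrix}1-[V_1]_s&\lambda[V_1]_s\\-[V_1]_c&\lambda[V_1]_c\end{pmatrix}=\lambda[V_1]_c=1-[V_2]_c=\int_0^\Theta\frac{m_\Theta(s)}{n(\Theta)}\big(1-e^{-\lambda s}\big)ds.\tag{17}$$

By (6), $\Theta-\beta\in(0,\pi/2)$, so $m_\Theta$ is positive. The real part of (17) is therefore positive whenever $\operatorname{Re}\lambda\ge0$ and $\lambda\neq0$. The zero at $\lambda=0$ is simple. Its mode has $p=0$ and $q$ constant, and corresponds to a rotation of the profile.

**A rival rhythm.** The fraction of synapses with $t-t_*>s$ is $v(T-s)/\pi$, for $0\le s\le T$. For $k\ne1$, Eq. (16) therefore becomes

$$Z_k=Q_k*Z_k,\qquad Q_k(s)=\frac{b_kv}{2\pi}(T-s)\,\mathbf 1_{[0,T]}(s).\tag{18}$$

A solution $e^{\ell t/T}$ exists precisely when

$$\Gamma e^{i\beta_k}\Pi(\ell)=1,\qquad\Gamma=\frac{|b_k|}{2F_1},\qquad\Pi(\ell)=2\int_0^1(1-s)e^{-\ell s}ds.\tag{19}$$

On the imaginary axis, $\Pi$ is given by the same function that determines the drifting solution:

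$$\Pi(2iy)=\overline{g(y)}/y^2.\tag{20}$$

This identity is the reason that the threshold is the same for all lags.

Let $\Gamma$ increase from zero. In $\operatorname{Re}\ell\ge0$ we have $|\Pi|\le\min\{1,4/|\ell|\}$. So there are no roots there at first, and roots can enter or leave only through the imaginary axis. By (20), a root $2iy$ requires

$$y>0,\qquad\arg g(y)=\beta_k,\qquad\Gamma=y^2/|g(y)|.$$

The smallest such $y$ is $\Theta_k$, and $y^2/|g(y)|$ is strictly increasing by (7). The first root therefore appears at $\Gamma=\Theta_k^2/|g(\Theta_k)|$, that is, at

$$F_k=2F_1.$$

At this root, $\operatorname{Re}(\Pi'/\Pi)=-\frac12(\arg g)'(\Theta_k)<0$. Hence the root is simple, and $d\ell/d\Gamma=-\Pi/(\Gamma\Pi')$ has positive real part. The root moves into the right half-plane.

For $y\ge\pi$,

$$\operatorname{Im}g(y)\ge\Big(y-\frac1{4y}\Big)\sin^2y\ge3\operatorname{Re}g(y),$$

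so $\arg g(y)>71^\circ$. If $\beta_k\le70^\circ$, there is no further crossing, and the unstable root persists for all $F_k>2F_1$. The Appendix deduces Theorem 2 from these facts.

**Proof of Theorem 1.** Consider case (ii). Until a bound is reached, $z_j(t)=z_j(0)e^{b_jt/2}$ and

$$w(t)=w(0)+2\sum_j\operatorname{Re}\big[(z_j(t)-z_j(0))e^{-i\phi_j}\big].$$

Up to the time at which $|z_1|=1/8$, every other $|z_k|$ is $O(\varepsilon^{1-\operatorname{Re}b_k/\operatorname{Re}b_1})$. So no bound is reached before then, and at that time the profile is within $o(1)$ of a rotation of $\frac12+\frac14\cos\phi_1$.

By Proposition 3 and continuous dependence (Lemma 4), for small $\varepsilon$ the solution enters the neighborhood of $\mathcal O_1$ given by Theorem 2(i). It therefore converges to $\mathcal O_1$.

Under the balanced rule, separate rings evolve independently. Thus (i) follows from the case $P=1$.

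For (iii), Lemma 4 shows that nearby rules bring the solution into any prescribed neighborhood of the limiting set at some finite time. Theorem 2(i) then applies, or its version for separate rings, which is proved with it.

Finally, (6) and (8) give

$$F_j=\big[1+(\Theta_j^{-1}-\cot\Theta_j)^2\big]\operatorname{Re}b_j.$$

The function $y^{-1}-\cot y$ is positive and increasing on $(0,\pi)$. At $y=2$ it equals $0.957\ldots$, while $\arg g(2)=70.8\ldots^\circ$. Hence $|\beta_k|\le70^\circ$ implies $F_k<2\operatorname{Re}b_k<2\operatorname{Re}b_1\le2F_1$. ∎

## III. SUMMARY & DISCUSSION

We asked whether a signal multiplexed by STDP can cross a further plastic stage. Under the assumptions of Theorem 1, only one of its rhythms does. The other intensities may still affect the mean output rate, but their oscillations disappear. For separate inputs, the same theorem proves, near the balanced rule, the spontaneous multiplexing proposed in [5]. The rhythmic eigenvalues of the homogeneous solution have the same form in both architectures, so they cannot by themselves predict multiplexing.

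A factor of two is familiar in other settings. A memoryless hard limiter passes a weak tone with half the gain of a strong one [10], and strong cross-saturation makes laser modes bistable [11]. Here the non-linearity has memory, and the rival may drift at a different speed or in the opposite direction. By Eq. (20), the factor is nonetheless exact.

This yields a prediction. The strength $F_j=2\pi v_j/\Theta_j^2$ can be measured with rhythm $j$ alone, and it is proportional to the input power of that rhythm. For two rhythms with lags of at most $70^\circ$, both single-rhythm states are stable when $\frac12<F_2/F_1<2$, and one is unstable beyond either end. The bistable range of the power ratio thus spans a factor of four, whatever the kernels and frequencies. Within this range, identical neurons with identical inputs can read different channels, according to their history.

The results have several limits. They concern a linear neuron in the mean-field limit, with phases uniform on the torus. We have not excluded other attractors reached from other initial weights. We have not quantified the neighborhood of the balanced rule, and do not claim that it contains the values $\mu=0.01$, $\alpha=1.1$ simulated in [5].

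Other rules can keep two rhythms on shared synapses. For example, let $P=2$ and $\mu=0$. Suppose that $B_j=a_j^+-\alpha a_j^-$ are real and positive, with $\max_jB_j\le\alpha-1<B_1+B_2$. Then

$$E=B_1|z_1|^2+B_2|z_2|^2-(\alpha-1)\bar w^2$$

satisfies $\dot E=2\int h\dot w\,d\phi\ge0$. It is positive for weights concentrated near one point of the torus. Since $|z_j|\le\bar w$, such a start gives $B_j|z_j|^2\ge E(0)$ for both rhythms at all times. Locating the transition between the two behaviors remains open.

## IV. APPENDIX

Below, $\frac12\le\alpha\le2$, and $M$ denotes constants that may change from line to line.

### Existence and continuous dependence

In both architectures $0\le C_\pm\le P+1$, since each first Fourier coefficient is bounded by the corresponding mean weight. For prescribed drives, the right-hand side of (2) is non-increasing in $w$. The scalar equation thus has a unique forward solution in $[0,1]$. Two solutions with the same $(\mu,\alpha)$ satisfy

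$$|w-w'|(t)\le|w-w'|(s)+2\int_s^t\big(|C_+-C_+'|+|C_--C_-'|\big).\tag{21}$$

Picard iteration then gives a unique global solution of the full system.

**Lemma 4.** *In either architecture, let $w$ follow the rule $(\mu,\alpha)$ and let $w'$ follow the balanced rule. Then, with $0^0=1$,*

$$\|w(t)-w'(t)\|\le e^{Mt}\big(\|w(0)-w'(0)\|+\mu+|\alpha-1|+1-\mu^\mu\big).$$

*Proof.* At a synapse where $w-w'>\mu$, we have $w>\mu$ and $w'<1$. Therefore $\dot w\le C_+-\alpha\mu^\mu C_-$ and $\dot w'\ge C'_+-C'_-$. So $w-w'$ grows at a rate of at most $M(\|w-w'\|+|\alpha-1|+1-\mu^\mu)$. The case $w'-w>\mu$ is symmetric. Gronwall's inequality completes the proof. ∎

### The memory of a synapse

Let $\tau=2\pi/v$. Fix one synapse $w^*=W(x(t))$ of a drifting solution in the shared architecture. Its drives $C^*_\pm$ lie in $[\frac14,\frac34]$.

**Lemma 5.** *For every $\eta>0$ there is a $\delta>0$, independent of the synapse and of $t$, with the following property. Let $w,w'$ solve the scalar equation (2) on $[t-\tau,t]$, with drives $C_\pm,C'_\pm$. Suppose that $\mu<\delta$ and $|\alpha-1|<\delta$, and that both weights and their drives stay within $\delta$ of $w^*$ and $C_\pm^*$. Put*

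$$u=w-w',\qquad e_\pm=C_\pm-C'_\pm,\qquad G=\sup_{[t-\tau,t]}(|e_+|+|e_-|).$$

*Then, with $M$ independent of $\eta$,*

$$|u(t)|\le\eta|u(t-\tau)|+MG.\tag{22}$$

*If in addition $x(t)$ is at least $\eta$ away from $0$ and $\Theta$ modulo $\pi$, then*

$$\Big|u(t)-\int_{t_*}^t(e_+-e_-)\Big|\le\eta\big(|u(t-\tau)|+G\big).\tag{23}$$

*Proof.* Let $N=|u(t-\tau)|+G$. By (21), $|u|\le MN$ throughout the window. Here $o(1)$ refers to $\delta\to0$.

Take a time interval of fixed length on which $x$ modulo $\pi$ stays in a fixed compact subset of $(\Theta,\pi)$. We claim that $|u|=o(1)N$ at its end. We treat the case $w^*=0$; the case $w^*=1$ is symmetric.

For small $\delta$, both pairs of drives satisfy $C_+-\alpha C_-\le-\kappa$ and $\frac15\le\alpha C_-\le1$ on the interval, with a fixed $\kappa\in(0,1)$. If $\mu=0$, both weights reach zero within time $\delta/\kappa$ and stay there.

If $\mu>0$, then $\dot w\le-\kappa+1-w^\mu$. So after time $2\delta/\kappa$, both weights remain below $w_\mu=(1-\kappa/2)^{1/\mu}$. On $(0,w_\mu]$ the slope of $w^\mu$ is at least $\Lambda=\mu w_\mu^{\mu-1}$, which tends to infinity as $\mu\to0$. Hence

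$$\frac{d|u|}{dt}\le-\frac\Lambda5|u|+2G,$$

and the claim follows.

Every window contains such an interval, so (21) gives (22). The claim also gives (23) when the reference synapse is at a bound, since then $t_*=t$.

Otherwise, fix a small $s>0$. The claim gives $|u(t_*-s)|=o(1)N$, and (21) gives $|u(t_*+s)|\le o(1)N+4sG$. On $[t_*+s,t]$ both weights lie in a fixed compact subset of $(0,1)$. There, $(1-w)^\mu$ and $\alpha w^\mu$ tend to $1$ in $C^1$, so

$$\dot u=e_+-e_-+o(1)N.$$

The error in (23) is thus at most $5sG+o(1)N$. Choose $s$ first and then $\delta$. ∎

### Linear Volterra equations

We use two standard results [12, Chs. 2 and 7]. Let $Q$ be a bounded matrix kernel with compact support in $[0,\infty)$, and let $\Delta(\lambda)=\det\big(I-\int Q(s)e^{-\lambda s}ds\big)$.

**(V1)** Suppose that $\Delta$ has no zero in $\operatorname{Re}\lambda\ge0$, except possibly a simple zero at $0$. Then each solution of $y=Q*y$ with bounded initial history converges exponentially to a constant solution. The limit and the prefactor of the error are bounded by a constant times the supremum of the history.

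**(V2)** (Paley–Wiener.) Let $\|y\|_\omega=\sup_{t\in\mathbb R}e^{-\omega t}|y(t)|$. If $\Delta\ne0$ on the line $\operatorname{Re}\lambda=\omega$, then

$$\|y\|_\omega\le M\|y-Q*y\|_\omega$$

whenever $\|y\|_\omega$ is finite. If $\Delta\neq0$ on all of $\operatorname{Re}\lambda\ge\omega$, the same holds with the suprema restricted to $t\le t_1$, uniformly in $t_1$.

### Proof of Theorem 2

**Stability under the balanced rule.** Assume $F_k<2F_1$ for all $k\neq1$. Let $r$ be the initial distance from $\mathcal O_1$, attained at $w^*(0)$. Fix $L>2\tau$ and let $r\to0$. By Lemma 4, $\|w-w^*\|=O(r)$ on $[0,L]$.

Apply (23) to $w$ and $w^*$ at each $\phi$, multiply by $e^{i\phi_j}$ and integrate. The excluded phases have measure $O(\eta)$, and $\eta$ is arbitrary. So (16) holds on $[\tau,L]$ with an error $o(r)$. By Gronwall's inequality, $Z$ is within $o(r)$ of the exact solution of (16) with the same history on $[0,\tau]$.

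By Section II F and (V1), there is a $q_\infty=O(r)$ such that, on $[L-\tau,L]$,

$$|p|+|q-q_\infty|+\sum_{k\ne1}|Z_k|\le Me^{-\omega_0L}r+o(r).$$

Here $M$ and $\omega_0>0$ do not depend on $L$.

Let $w^\sharp$ be the drifting solution advanced in phase by $q_\infty/A$. The differences $z_j-z_j^\sharp$ obey a bound of the same form. Since $W$ is Lipschitz, $\|w-w^\sharp\|=O(r)$. The mean weight cancels from the balanced rule, so we may replace it by $\frac12$ in the drives. Then (22) gives

$$\|w(L)-w^\sharp(L)\|\le Me^{-\omega_0L}r+o(r).$$

Thus, for any sufficiently large $L$, every sufficiently small distance from $\mathcal O_1$ is at least halved in time $L$. This proves exponential stability.

**Nearby rules.** Fix such an $L$ and a small $r$. By Lemma 4, a rule close enough to the balanced one departs from the balanced solution with the same initial profile by at most $r/2$ during time $L$. It therefore maps the $r$-neighborhood of $\mathcal O_1$ into itself at time $L$. The distance then stays below $r(e^{ML}+1)$ forever.

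This argument uses only Lemma 4 and the halving property. It applies equally to $\mathcal O_1\times\dots\times\mathcal O_P$ in the separate architecture.

**Extinction of the other rhythms.** Fix $k\ne1$. Let $\phi'$ be $\phi$ with its $k$th phase shifted by $\pi$, and put $u=w(\phi)-w(\phi')$. Then

$$z_k=\tfrac12\int ue^{i\phi_k}d\phi,\qquad e_\pm=2\operatorname{Re}\big(a_k^\pm z_ke^{-i\phi_k}\big).$$

Let $\Omega(t)=\sup_\phi|u|$ and $H(t)=\sup_{[t-\tau,t]}|z_k|$.

Given $\eta$, suppose that the solution stays sufficiently close to $\mathcal O_1$ and that the rule is sufficiently close to the balanced one. By Lemma 4, the solution follows some drifting solution on each window of length $\tau$. That solution takes the same value at $\phi$ and $\phi'$, so Lemma 5 applies to this pair. Integrating (23) as in (18), we obtain for $t\ge\tau$

$$\Omega(t)\le\eta\,\Omega(t-\tau)+MH(t),\qquad|z_k-Q_k*z_k|(t)\le M\eta\big(\Omega(t-\tau)+H(t)\big).\tag{24}$$

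Since $F_k<2F_1$, we can choose $\omega<0$ so that (18) has no characteristic root in $\operatorname{Re}\lambda\ge\omega$. Extend $z_k$ and $\Omega$ by zero to negative times. With suprema over $t\le t_1$, (V2) and (24) give

$$\|\Omega\|_\omega\le M\big(1+\eta\|\Omega\|_\omega+\|z_k\|_\omega\big),\qquad\|z_k\|_\omega\le M+M\eta\big(\|\Omega\|_\omega+\|z_k\|_\omega\big).$$

For small $\eta$, both norms are bounded uniformly in $t_1$. Hence $|z_k(t)|\le Me^{\omega t}$, which completes part (i).

**Instability.** Under the assumptions of part (ii), Section II F gives a characteristic root $\lambda_0$ of (18) with positive real part. Choose $\omega\in(0,\operatorname{Re}\lambda_0)$ so that no root lies on $\operatorname{Re}\lambda=\omega$. Put $y(t)=\varepsilon e^{\lambda_0t}$ for $t<0$.

Prepare an initial profile by running the synapses on $[-\tau,0]$, starting from $w^*(-\tau)$, with the prescribed drives

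$$C_\pm^*+\operatorname{Re}\big(a_k^\pm ye^{-i\phi_k}\big).$$

By (21), the profile stays within $M\varepsilon$ of $w^*$ on this interval, and $\Omega\le M\varepsilon$ there. For $t\ge0$, let it follow the balanced dynamics, and put $y=z_k$.

Suppose that the solution remains forever in a small fixed neighborhood of $\mathcal O_1$. Then (24) holds for all $t\ge0$, with $y$ in place of $z_k$. Also, $y-Q_k*y=0$ for $t<0$. Extend $\Omega$ by zero to $t<-\tau$. Both weighted norms are finite, and $\|y\|_\omega\ge\varepsilon$.

The first inequality in (24) gives $\|\Omega\|_\omega\le M\|y\|_\omega$. The second, together with (V2), gives $\|y\|_\omega\le M\eta\|y\|_\omega$. This is impossible for small $\eta$. The neighborhood does not depend on $\varepsilon$, so $\mathcal O_1$ is unstable. ∎
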